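# Controlling False Discovery with Kernel Mirror Scores: A Counterexample and a Short Corrected Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

When many hypotheses are tested together, a prior learned from their locations can add power, but it is learned from the same p-values that it then judges. Perets and Mannor fit such a prior in a Reproducing Kernel Hilbert Space (RKHS) and threshold the resulting scores with a mirror rule. Their main theorem bounds the False Discovery Rate (FDR) by $q+O(1/(N\lambda))$, for nominal level $q$, $N$ hypotheses and regularization strength $\lambda$. We show that this theorem is false as stated, so it has no proof at full strength. With independent p-values, uniform nulls and a correctly specified model, the FDR can be asymptotically at least $6/7$ at every level. We then prove the claimed bound under three further conditions, none of which can be dropped. The proof takes about a page and uses no stability estimate, leave-one-out fit or martingale. It also gives the bound without further model conditions for a rule with three arbitrarily small safeguards.

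## 1 Introduction

Mirror procedures estimate the number of false discoveries by counting the hypotheses that would be rejected if each p-value $p$ were replaced by $1-p$. Their exact guarantees require a ranking that does not change under these replacements. A prior fitted to the full data violates this requirement, because a small p-value lowers the fitted null probability at its own location.

Perets and Mannor [1] argue that RKHS regularization makes this effect negligible. One replacement moves their fit by $O(1/(N\lambda))$, and they conclude that their Rule 2 exceeds its level by at most the same order [1, Theorem E.1]. The last inference fails. The rule depends on the *order* of the scores, and an arbitrarily small perturbation can place many rejection scores ahead of every mirror score.

We give counterexamples to that theorem and a short proof of a corrected version. The proof rests on two observations. First, the penalty confines the fit to a ball, on which all the relevant counts concentrate at once. Second, the alternative density is assumed to be bounded below, so alternatives also contribute to the mirror count. This leaves a constant margin below $q$, which absorbs the concentration error once $N\lambda$ is large.

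Section 2 reviews earlier work, and Section 3 fixes the model and the estimator. Section 4 states the counterexamples and the corrected theorem. Section 5 explains how to check its conditions, and Section 6 lists limitations. The corrected theorem is proved in Supplementary Section A, the counterexamples in Section B, and a supporting proposition in Section C.

## 2 Preliminaries, Related Works, and Positioning

For a rule with $R$ rejections, of which $V$ are false, the **false discovery proportion** is $\mathrm{FDP}=V/(R\vee1)$. The **FDR** is its expectation. The **Rademacher average** of a bounded set $D\subset\mathbb R^N$ is $\mathrm{Rad}(D)=\mathbb E\sup_{v\in D}\sum_i\sigma_iv_i$, where the $\sigma_i$ are independent fair signs.

We use two textbook inequalities. If $F_1,\dots,F_N$ are independent, uniformly bounded, $\Lambda$-Lipschitz random functions, then symmetrization [14, Lemma 11.4] and contraction [15, Lemma 26.9] give

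$$
\mathbb E\sup_{v\in D}\sum_i\big(F_i(v_i)-\mathbb EF_i(v_i)\big)\le 2\Lambda\,\mathrm{Rad}(D).\tag{1}
$$

In an RKHS whose kernel satisfies $K(x,x)\le\kappa^2$, Cauchy–Schwarz gives [13]

$$
\mathrm{Rad}\{(g(x_i))_i:\|g\|\le M\}=M\,\mathbb E\Big\|\sum_i\sigma_iK(\cdot,x_i)\Big\|\le M\kappa\sqrt N.\tag{2}
$$

### 2.1 Related Works and Positioning

**Exact Mirror Methods.** The threshold is due to Barber and Candès [3], with a leave-one-out analysis in [4]. Ranking by a fit to the folded values $\min(p_i,1-p_i)$ gives exact control [5, 6, 2], at the cost of hiding information from the estimator. Zhang [11] shows that the threshold can fail for dependent p-values. Like his examples, ours force a rejection through a leading block of apparent discoveries. Our p-values are independent, however, and the fit creates the block.

**Stability-Based Approaches.** The argument in [1] combines algorithmic stability [12] with the Barber–Candès supermartingale. In a sequel on count data [2], the same authors note that exact symmetry fails for the full-data fit, most strongly at isolated hypotheses. Their FDR bound for that fit assumes in addition that the ranking near the cutoff is stable. We know of no earlier counterexample to [1, Theorem E.1].

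**Uniform Convergence Approaches.** Zhang and Chen [7] and Leung and Sun [8] prove asymptotic control for mirror rules with parametric models fitted to the full data. Li and Barber [9] bound the FDR of an adaptively weighted Benjamini–Hochberg procedure by the Rademacher complexity of the class of weights. Replacing indicators by ramps before contraction is standard in learning theory [13]. The upward bias of the mirror count is noted in [10].

**Positioning.** Our proof belongs to the last group and is closest to [7] and [9]. We add the counterexamples, and we use the bias of the mirror count to turn a crude uniform bound into the rate claimed in [1].

## 3 Problem Setup

### 3.1 The Mixture Model and Standing Hypotheses

Given locations $x_1,\dots,x_N$, the pairs $(\theta_i,p_i)$ are independent. Hypothesis $i$ is null ($\theta_i=0$) with probability $\alpha^*(x_i)$, and $p_i$ has density $f_{\theta_i}$ on $[0,1]$. The function $\alpha^*$ is arbitrary and need not be related to the kernel. As in the proof in [1], the densities and the center $\bar\alpha\in[0,1]$ are fixed. Write $z(p)=\log(f_1(p)/f_0(p))$. We assume:

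- **(H1)** $1/B\le f_0,f_1\le B$ and $K(x,x)\le\kappa^2$.
- **(H2)** For $p\sim f_0$ and every $s$, $\ \mathbb P(z(p)>s)\le\mathbb P(z(1-p)>s)$.

The proof in [1] assumes (H1). It takes "mirror-conservative" to mean that the null is invariant under $p\leftrightarrow1-p$, which implies (H2).

The one-sided definition of [5], $f_0(p)\le f_0(1-p)$ for $p\le\frac12$, also implies (H2) whenever $z(p)\ge z(1-p)$ for $p\le\frac12$. Indeed, the left side of (H2) minus the right side equals

$$
\int_0^{1/2}\big(\mathbf 1\{z(p)>s\}-\mathbf 1\{z(1-p)>s\}\big)\big(f_0(p)-f_0(1-p)\big)\,dp\le0 .
$$

### 3.2 The Point-wise Estimator

Let $h_a=af_0+(1-a)f_1$ and

$$
L(a,p)=-\log h_a(p)+\mu\,\mathrm{dist}(a,[0,1])^2,
$$

with $L=\infty$ if $h_a(p)\le0$. Here $\mu\in(0,\infty]$ is the boundary penalty of [1], and $\mu=\infty$ is the hard constraint $a\in[0,1]$. The fitted prior is $\hat\alpha_i=\bar\alpha+\hat g(x_i)$, where $\hat g$ minimizes

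$$
J(g)=\frac1N\sum_iL(\bar\alpha+g(x_i),p_i)+\lambda\|g\|^2\tag{3}
$$

over the RKHS. This is the normalization used in the proof of [1, Theorem E.1]. The unaveraged objective in the main text of [1] corresponds to $\lambda=\lambda_{\rm reg}/N$.

## 4 Decision Rules and FDR Control

**The Mirror Rule.** Rule 2 of [1] uses the rejection and mirror scores

$$
T_i=\frac{\hat\alpha_if_0(p_i)}{h_{\hat\alpha_i}(p_i)},\qquad
\tilde T_i=\frac{\hat\alpha_if_0(1-p_i)}{h_{\hat\alpha_i}(1-p_i)} .
$$

Put $R(t)=\#\{i:T_i\le t\}$ and $A(t)=\#\{i:\tilde T_i\le t\}$. Given $q\in(0,1)$, let $\hat t$ be the largest rejection score $t$ with

$$
1+A(t)\le qR(t).\tag{4}
$$

The rule rejects $\{i:T_i\le\hat t\}$, and rejects nothing if there is no such score. The claim of [1, Theorem E.1] is that $\mathrm{FDR}\le q+O(1/(N\lambda))$.

**Failure of the Original Statement.** Each example below satisfies (H1) and has $f_0=1$, a case that the claim explicitly includes. Each also has $\alpha^*\equiv\bar\alpha$, so the penalty is centered at the truth.

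**Theorem 4.1 (Counterexamples).** *Fix $q\in(0,1)$. In (a)–(c), take $x_i=i$ and $K(x,y)=(1-|x-y|)_+$. All limits are as $N\to\infty$ with $\lambda>0$ fixed.*

*(a) (Ties.) Let $\bar\alpha=0.9$, and let $f_1$ equal $\frac32$ on $[0,\frac12)$ and $\frac12$ on $[\frac12,1]$. Whenever $N\lambda>5$,*

$$
\mathrm{FDR}\ge\tfrac67\,\mathbb P\big(\mathrm{Bin}(N,\tfrac12)\ge1/q\big).
$$

*(b) (Few discoveries.) Let $\bar\alpha=0.9$ and $f_1(p)=\frac32-p$. Then*

$$
\liminf\mathrm{FDR}\ge\tfrac67\,\mathbb P\big(\mathrm{Poisson}(\tfrac1{3\lambda})\ge1/q\big).
$$

*(c) (Boundary.) Let $\bar\alpha=1$, $f_1(p)=\frac32-p$ and $\mu=\infty$. Then $\mathrm{FDR}\to1$.*

*(d) (Compact domain.) Let the locations be independent and uniform on $[0,1]$. There are $\bar\alpha$, $f_1$ and a kernel $K(x,y)=e^{-\beta|x-y|}$ such that $\liminf\mathrm{FDR}>q$ for every $\lambda>0$.*

Parts (a), (b) and (d) hold for every boundary penalty, including $\mu=0$. Part (a) refutes the claim under either normalization of the objective. For $q=0.1$ and $\lambda=0.01$, the bound in (b) exceeds $0.8$. The models stay fixed as $N$ grows, so no choice of the constant in $O(\cdot)$ saves the claim.

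**The Corrected Statement.** Fix $\varepsilon\in(0,\frac12)$ and $\rho>0$, and put $\delta=q(1-q)/(2B^2)$. We use three conditions:

- **(C1)** The scores use $\hat\alpha_i$ clipped to $[\varepsilon,1-\varepsilon]$. This changes nothing when the fit already lies there.
- **(C2)** Every level set of $f_1/f_0$ has Lebesgue measure zero.
- **(C3)** $\mathbb P(0<R<\rho N)\le\delta$.

**Theorem 4.2 (FDR Control for Rule 2).** *Assume (H1), (H2), (C1) and (C2). There is a constant $C$, depending only on $q,\rho,\varepsilon,B,\kappa,\mu,f_0,f_1$, such that*

$$
\mathrm{FDR}\le q-\delta+\mathbb P(0<R<\rho N)\qquad\text{whenever }N\ge C\text{ and }N\lambda\ge C.\tag{5}
$$

*In particular, for every $N\ge C$ and $\lambda>0$ at which (C3) holds,*

$$
\mathrm{FDR}\le q+\frac{C}{N\lambda}.\tag{6}
$$

None of the three conditions can be removed from (6). Take $\varepsilon=0.05$, $\rho=\frac15$ and $N$ large. Section B shows that example (a) satisfies (C1) and (C3), example (b) satisfies (C1) and (C2), and example (c) satisfies (C2) and (C3).

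**The Guarded Rule.** The conditions can instead be built into the procedure. Fix $\tau\in(0,\frac12]$ and keep the full-data estimator (3). The *guarded rule* differs from Rule 2 in three ways:

1. It clips the fit as in (C1).
2. It counts $i$ in $A(t)$ whenever $\operatorname{logit}\tilde T_i\le\operatorname{logit}t+2\tau$.
3. It rejects nothing if $R(\hat t)<\rho N$.

**Corollary 4.3 (FDR Control under the Standing Hypotheses).** *Under (H1) and (H2) alone, the guarded rule satisfies (6) for all $N\ge C$ and $\lambda>0$. Here $C$ depends only on $q,\rho,\varepsilon,\tau,B,\kappa,\mu$.*

The proofs of Theorem 4.2 and Corollary 4.3 are in Supplementary Section A.

## 5 Practical Considerations

**Checking the Number of Discoveries.** Condition (C3) follows from a deterministic condition on the model, of the kind used in [7]. Let $g^\circ$ minimize $\mathbb EJ(g)$. Let $R^\circ(t)$ and $A^\circ(t)$ be the counts obtained with $g^\circ$ in place of $\hat g$, again after clipping.

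**Proposition 5.1 (Detectable Signal).** *Assume (H1), (C1), (C2) and $\mu=\infty$. Suppose that*

$$
q\,\mathbb ER^\circ(t)-\mathbb EA^\circ(t)\ge2\rho N\quad\text{for some }t\in(0,1).
$$

*Then (C3) holds once $N$ and $N\lambda$ exceed a constant with the same dependence as in Theorem 4.2.*

The proof is in Supplementary Section C.

**Hyperparameter Selection.** The proof of (5) uses the estimator only through a bound on $\|\hat g\|$. It therefore allows $\lambda$ to be chosen from $[\lambda_0,\infty)$ by any data-dependent method, including cross-validation, with $\lambda_0$ replacing $\lambda$ in the statement.

## 6 Conclusions and Limitations

Stability of the fitted prior does not by itself give FDR control for Rule 2. Once ties, boundary fits and small rejection sets are excluded, the claimed bound follows from the size of the RKHS ball.

**Limitations.** **First**, our results fall short of the statement in [1], as Theorem 4.1 shows they must: Theorem 4.2 adds conditions, and Corollary 4.3 changes the rule. Other sufficient conditions may exist, particularly for sparse signals. **Second**, the constants are not optimized, and the margin $\delta$ depends on the density bounds in (H1). **Third**, we assume independent observations and fixed component densities. We do not examine Rule 1 or the power theorem of [1].

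## A Proof of FDR Control for Rule 2

We prove Theorem 4.2 in three steps. We place the rule's cutoffs in a deterministic set, compare rejections with mirror counts uniformly on that set, and apply the comparison at $\hat t$.

Write $z_i=z(p_i)$ and $\tilde z_i=z(1-p_i)$. Both are at most $2\log B$ in absolute value.

**Step 1: A deterministic set of cutoffs.** With $d=\mathrm{dist}(a,[0,1])$ we have $h_a\le B(1+d)$, so

$$
L(a,p)\ge-\log B-d+\mu d^2\ge-\log B-\tfrac1{4\mu}.
$$

Since $J(\hat g)\le J(0)\le\log B$, it follows that $\lambda\|\hat g\|^2\le r^2:=2\log B+\frac1{4\mu}$.

Let $\psi(a)$ be the logit of $a$ after clipping to $[\varepsilon,1-\varepsilon]$. This function is $(2/\varepsilon)$-Lipschitz. Put $S=\psi(1)+2\log B+1$ and

$$
D=\Big\{\big(\psi(\bar\alpha+g(x_i))-s\big)_{i\le N}:\ \|g\|\le r/\sqrt\lambda,\ |s|\le S\Big\}.
$$

Contraction and (2) give

$$
\mathrm{Rad}(D)\le(2\kappa r/\varepsilon)\sqrt{N/\lambda}+S\sqrt N .
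$$

The scores satisfy $\operatorname{logit}T_i=\psi(\hat\alpha_i)-z_i$ and $\operatorname{logit}\tilde T_i=\psi(\hat\alpha_i)-\tilde z_i$. If $R>0$, the vector with entries $\hat b_i=\psi(\hat\alpha_i)-\operatorname{logit}\hat t$ therefore lies in $D$. Hypothesis $i$ is rejected exactly when $z_i\ge\hat b_i$, and is counted in $A(\hat t)$ exactly when $\tilde z_i\ge\hat b_i$.

**Step 2: Uniform comparison with the mirror count.** Put $\gamma=q/B^2$. Let $\omega_i=1$ for nulls and $\omega_i=\gamma$ for alternatives. Using (H2) for nulls and $\gamma f_1(p)\le f_1(1-p)$ for alternatives, we get

$$
\mathbb E\big[\omega_i\mathbf 1\{z_i>s\}\big]\le\mathbb P(\tilde z_i>s)\qquad\text{for all }s.\tag{7}
$$

For $\tau\in(0,\frac12]$, let $\varphi$ equal $0$ on $(-\infty,-\tau]$, equal $1$ on $[0,\infty)$, and be linear in between. Define

$$
F_i(b)=\omega_i\varphi(z_i-b)-\varphi(\tilde z_i-b-\tau).
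$$

These functions are independent and $(2/\tau)$-Lipschitz, and

$$
F_i(b)\ge\omega_i\mathbf 1\{z_i\ge b\}-\mathbf 1\{\tilde z_i\ge b\}.\tag{8}
$$

By (7),

$$
\mathbb EF_i(b)\le\mathbb P(\tilde z_i>b-\tau)-\mathbb P(\tilde z_i\ge b+\tau)\le\eta(\tau),\tag{9}
$$

where $\eta(\tau)=B\sup_y\mathrm{Leb}\{p:|z(p)-y|\le\tau\}$. By (C2), the distribution function of $z$ under Lebesgue measure is continuous, hence uniformly continuous. So $\eta(\tau)\to0$ as $\tau\to0$.

Let $Z=\sup_{b\in D}\sum_iF_i(b_i)$. Every term vanishes at $s=-S$, so $Z\ge0$. By (1), (9) and Step 1,

$$
\frac{\mathbb EZ}N\le\eta(\tau)+\frac4\tau\Big(\frac{2\kappa r}{\varepsilon\sqrt{N\lambda}}+\frac S{\sqrt N}\Big).
$$

Choose $\tau$, and then $C$, so that the right side is at most $\delta\rho$ whenever $N\ge C$ and $N\lambda\ge C$.

**Step 3: The margin absorbs the error.** Suppose $R>0$. Summing (8) at $\hat b$ and using (4) gives

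$$
V+\gamma(R-V)\le A(\hat t)+Z\le qR+Z .
$$

On the event $R\ge\rho N$, this yields $(1-\gamma)\mathrm{FDP}\le q-\gamma+Z/(\rho N)$. The right side is always nonnegative, and $\gamma(1-q)=2\delta$. Hence

$$
(1-\gamma)\,\mathbb E\big[\mathrm{FDP}\,\mathbf 1\{R\ge\rho N\}\big]\le q-\gamma+\delta=(1-\gamma)q-\delta .
$$

Dividing by $1-\gamma$, and bounding the FDP by $1$ on $\{0<R<\rho N\}$, proves (5).

Under (C3), inequality (5) gives $\mathrm{FDR}\le q$ when $N\lambda\ge C$. When $N\lambda<C$, the right side of (6) exceeds $1$. This proves (6). $\square$

**Proof of Corollary 4.3.** Use the rule's own $\tau$, and replace $\tilde z_i$ by $\tilde z_i+2\tau$ in $F_i$ and in (8). This matches the guarded count. Inequality (9) becomes

$$
\mathbb EF_i(b)\le\mathbb P(\tilde z_i>b-\tau)-\mathbb P(\tilde z_i\ge b-\tau)\le0,
$$

so (C2) is not needed. Since $2\tau\le1$, every term still vanishes at $s=-S$. The rest of the proof is unchanged, and the event $\{0<R<\rho N\}$ is empty. $\square$

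## B Proof of the Counterexamples

Throughout, $f_0=1$ and $\alpha^*\equiv\bar\alpha$. Given all the data, hypothesis $i$ is null with probability $\bar\alpha/h_{\bar\alpha}(p_i)$. Averaging over the rejected hypotheses gives

$$
\mathrm{FDR}\ge\frac{\bar\alpha}{\sup_ph_{\bar\alpha}(p)}\,\mathbb P(R>0).\tag{10}
$$

The factor equals $6/7$ in (a) and (b), and $1$ in (c). By (4), *if at least $1/q$ rejection scores lie strictly below every mirror score, then all the corresponding hypotheses are rejected.*

Call $i$ *low* if $p_i<\frac12$ and *high* otherwise. Let

$$
w(a,p)=-\partial_a\log h_a(p)=\frac{f_1(p)-1}{h_a(p)},
$$

which is nondecreasing in $a$.

### B.1 Separated Locations: Parts (a)–(c)

The Gram matrix is the identity, so (3) splits into the scalar problems $\min_a\{L(a,p_i)+N\lambda(a-\bar\alpha)^2\}$. With $\zeta=1/(2N\lambda)$, a minimizer in $(0,1)$ is characterized by

$$
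\hat\alpha_i=\bar\alpha-\zeta\,w(\hat\alpha_i,p_i).\tag{11}
$$

Here $|w|\le1$ for $a\in[0,1]$. When $\bar\alpha=0.9$ and $\zeta<0.1$, equation (11) therefore has a solution within $\zeta$ of $\bar\alpha$, and the boundary penalty is inactive.

**Part (a).** By (11), all low indices share one fitted value $a_-<\bar\alpha$, and all high indices share one value $a_+>\bar\alpha$. On the logit scale, every low rejection score equals $\operatorname{logit}a_--\log\frac32$. Every mirror score equals

$$
\operatorname{logit}a_--\log\tfrac12\qquad\text{or}\qquad\operatorname{logit}a_+-\log\tfrac32,
$$

and both values are strictly larger. So all low indices are rejected if there are at least $1/q$ of them. Each index is low independently with probability $0.525$, and (10) gives the bound.

**Part (b).** Take $N$ so large that $\zeta\le0.04$. Then every mirror score is at least $6/7$. For high $j$, this follows from $\hat\alpha_j\ge0.9$ and $f_1\le\frac32$. For low $j$, we have $f_1(1-p_j)<1$, so $\tilde T_j\ge\hat\alpha_j\ge0.86$.

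Suppose $p_i<2\zeta/3$. Then $w(\hat\alpha_i,p_i)\ge\frac16$, so $\hat\alpha_i\le0.9-\zeta/6$. Since $\operatorname{logit}'\ge4$ and $\log f_1(p_i)\ge\log\frac32-p_i$,

$$
\operatorname{logit}T_i\le\operatorname{logit}\tfrac67-\tfrac23\zeta+p_i<\operatorname{logit}\tfrac67 .
$$

The number of such indices stochastically dominates $\mathrm{Bin}(N,\frac1{3N\lambda})$. The Poisson limit and (10) give the bound.

**Part (c).** A high index has $\hat\alpha_i=1$, so $T_i=\tilde T_i=1$. For a low index, (11) gives $1-\hat\alpha_i=(1+O(\zeta))\,\zeta\,(\frac12-p_i)$, uniformly in $p_i$. Therefore

$$
\frac{1-T_i}{T_i}=(1+O(\zeta))\,\zeta\,(\tfrac12-p_i)(\tfrac32-p_i),\qquad
\frac{1-\tilde T_i}{\tilde T_i}=(1+O(\zeta))\,\zeta\,(\tfrac14-p_i^2).
$$

If $p_i\le\frac14$, then $(\frac12-p_i)(\frac32-p_i)\ge\frac5{16}>\frac14$. For large $N$, the rejection scores of these indices thus lie below every mirror score. There are $\mathrm{Bin}(N,\frac14)$ of them, so $\mathrm{FDR}\to1$. $\square$

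### B.2 Random Locations in a Compact Domain: Part (d)

**Step 1: The model and the fit.** Let $m=\lceil1/q\rceil\ge2$, so that $q<1/(m-1)$. Let $f_1$ equal $1+\nu$ on $[0,\frac12)$ and $1-\nu$ on $[\frac12,1]$, and put $h_\pm=1\pm(1-\bar\alpha)\nu$.

As $\nu\to1$, both $\bar\alpha/h_+$ and $h_-/h_+$ tend to $\bar\alpha/(2-\bar\alpha)$, which can take any value in $(0,1)$. We can therefore fix $\bar\alpha,\nu\in(0,1)$ with

$$
\bar\alpha/h_+>q,\qquad h_+/h_->m-1 .
$$

By (10), it suffices to make $\liminf\mathbb P(R>0)$ arbitrarily close to $1$ through the choice of $\beta$.

Put $u=-\hat g$ and $W=\frac1N\sum_jw(\bar\alpha,p_j)K(\cdot,x_j)$. The weights $w(\bar\alpha,p_j)$ are i.i.d., bounded, centered and independent of the locations. Hence $\mathbb E\|W\|^2=O(1/N)$. Convexity gives

$$
0\ge J(-u)-J(0)\ge-\langle u,W\rangle+\lambda\|u\|^2,
$$

so $\sup|u|\le\|u\|\le\|W\|/\lambda=O_P(N^{-1/2})$.

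We may thus work on the event, of probability tending to $1$, that a high index exists and all $\hat\alpha_j$ lie in a small fixed neighborhood of $\bar\alpha$. On this event the first-order condition reads

$$
u=\sum_jc_jK(\cdot,x_j),\qquad c_j=\frac{w(\hat\alpha_j,p_j)}{2N\lambda}.\tag{12}
$$

Write $u_j=u(x_j)$, and let $j_0$ maximize $u_j$ among the high indices.

**Step 2: If $u_{j_0}>0$, the rule rejects.** Sort the locations, and put $r_k=e^{-\beta(x_{k+1}-x_k)}$ and $r_0=r_N=0$. The Gram matrix is the covariance of a Gaussian Markov chain with unit variances and successive correlations $r_k$. Its inverse $Q$ is tridiagonal, with

$$
Q_{k,k+1}=-\frac{r_k}{1-r_k^2},\qquad Q_{kk}=\frac1{1-r_{k-1}^2}+\frac1{1-r_k^2}-1 .
$$

Its off-diagonal entries are nonpositive, and its row sums $\frac1{1+r_{k-1}}+\frac1{1+r_k}-1$ are positive.

Let $I=\{j_0\}\cup\{k:u_k>u_{j_0}\}$. Since $c_k=\sum_lQ_{kl}u_l$ and $Q$ is symmetric,

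$$
\sum_{k\in I}c_k=\sum_{k\in I}u_k\sum_lQ_{kl}+\sum_{k\in I,\ l\notin I}Q_{kl}(u_l-u_k)>0 .
$$

On $I$ we have $\hat\alpha_k<\bar\alpha$, so $2N\lambda c_k\le w(\bar\alpha,p_k)$. Every member of $I$ other than $j_0$ is low. Therefore

$$
(|I|-1)\,\nu/h_+-\nu/h_->0,
$$

which gives $|I|-1\ge m\ge1/q$.

The rejection scores of these low indices lie strictly below the mirror score of every high index, because their fitted priors are smaller. They also lie strictly below the mirror score of every low index $j$, because $f_1(1-p_j)=1-\nu$ and all fitted priors are close to $\bar\alpha$. So $R>0$.

**Step 3: The event $u_{j_0}\le0$ is unlikely.** The reproducing property gives $|u(x)-u(y)|\le\|u\|\sqrt{2\beta|x-y|}$, and the high locations become dense in $[0,1]$. On the event $u_{j_0}\le0$, we therefore have $u\le e_N$ throughout $[0,1]$, for some $0\le e_N=o_P(N^{-1/2})$.

The function $w(\cdot,p)$ is nondecreasing and Lipschitz on $[0,1]$. So on this event $w(\hat\alpha_j,p_j)\ge w(\bar\alpha,p_j)-C'e_N$ for a constant $C'$. Since $0\le K\le1$, equation (12) then gives

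$$
W\le(2\lambda+C')e_N\quad\text{on }[0,1].
$$

Fix distinct $y_1,\dots,y_n\in(0,1)$. By the central limit theorem, $\sqrt N\,(W(y_l))_{l\le n}$ converges in law to a centered Gaussian vector $G$. Its covariance is a fixed positive multiple of $\int_0^1K(y_l,x)K(y_{l'},x)\,dx$. Consequently

$$
\limsup_N\mathbb P(u_{j_0}\le0)\le\mathbb P(G_1\le0,\dots,G_n\le0).
$$

As $\beta\to\infty$, the variances are of order $1/\beta$ and the covariances are $O(e^{-\beta|y_l-y_{l'}|})$. The correlations vanish, so the right side tends to $2^{-n}$. Choosing $n$ and then $\beta$ large completes the proof. Neither choice depends on $\lambda$. $\square$

## C Proof of the Detectable Signal Criterion

**Step 1: The fit is close to its population version.** Write $\bar J(g)=\mathbb EJ(g)$ for fixed $g$, and put $\alpha_i^\circ=\bar\alpha+g^\circ(x_i)$. On $[0,1]$, the function $a\mapsto\mathbb EL(a,p_i)$ has second derivative at least

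$$
2c:=B^{-3}\int_0^1(f_0-f_1)^2,
$$

which is positive by (C2). Since $g^\circ$ minimizes $\bar J$ and $\hat g$ minimizes $J$ over the same convex set,

$$
\frac cN\sum_i(\hat\alpha_i-\alpha_i^\circ)^2\le\bar J(\hat g)-\bar J(g^\circ)\le(\bar J-J)(\hat g)+(J-\bar J)(g^\circ).
$$

The last term has mean zero. The loss is $B^2$-Lipschitz on $[0,1]$, and $\|\hat g\|\le r/\sqrt\lambda$ by Step 1 of Section A. Thus (1) and (2) give

$$
\mathbb E\,\frac1N\sum_i(\hat\alpha_i-\alpha_i^\circ)^2\le\xi:=\frac{2B^2\kappa r}{c\sqrt{N\lambda}} .
$$

**Step 2: The counts are close.** Fix $\tau>0$. Index $i$ contributes differently to $R(t)$ and $R^\circ(t)$ only if one of the following holds:

- $|\psi(\hat\alpha_i)-\psi(\alpha_i^\circ)|>\tau$;
- $z_i$ lies within $\tau$ of the deterministic number $\psi(\alpha_i^\circ)-\operatorname{logit}t$.

The same is true for the mirror counts, with $\tilde z_i$ in place of $z_i$. Moreover, $R^\circ(t)$ and $A^\circ(t)$ each have variance at most $N/4$. Hence

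$$
\frac1N\,\mathbb E\Big|qR(t)-A(t)-\mathbb E\big[qR^\circ(t)-A^\circ(t)\big]\Big|\le2\eta(\tau)+\frac{8\xi}{\varepsilon^2\tau^2}+\frac1{\sqrt N}.
$$

Choose $\tau$ small, and then $N$ and $N\lambda$ large, so that the right side is at most $\delta\rho$ and $\rho N\ge1$. By Markov's inequality, $qR(t)-A(t)\ge\rho N$ with probability at least $1-\delta$.

On that event $t$ satisfies (4), and so does the largest rejection score not exceeding $t$. Therefore $R\ge R(t)\ge\rho N$, which proves (C3). $\square$
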